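# On Delay-Induced Synchronization in Wide Time-to-Live Cache Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Time-to-Live (TTL) cache that serves $n$ leaf caches and needs a random time to fetch an object from the origin server. We ask how much fetch delay this hierarchy tolerates as $n$ grows. Treating the leaves as independent predicts a tolerance $e^{nI+o(n)}$ with an explicit $I>0$, since the root loses the object only when all leaves are silent together. However, leaves that wait for the same fetch are also served together.

We determine the effect of this synchronization when the root has a constant regenerative TTL $T$ and the leaves are identical, with Poisson requests and an exponential tail condition on their inter-miss times. If a leaf can miss again less than $T$ after being served, the prediction is correct. Otherwise, the tolerance drops to $e^{nI/(k+1)+o(n)}$ for Erlang-$k$ delays and to $\Theta(n)$ for constant delays. In the last case the hit probability falls from one to zero within a delay window of bounded width, and the hierarchy is already bistable at delays of order $\ln n$. We give the exact limiting hit probability curve in all three cases.

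## 1 Introduction

A parent cache benefits from having many children, because each request it serves renews its timer. With $n$ independent children, a silence long enough to evict an object is exponentially rare in $n$. A wide hierarchy should therefore hide even a very slow origin server. This is relevant because fetch delays can exceed inter-request times by orders of magnitude [1].

Elsayed and Rizk [2] gave an exact model of TTL cache trees under fetch delays. One step of their construction enforces that a child cannot finish fetching before its parent does. This rule couples the siblings. All children that miss during one fetch of the parent restart together and then fall silent together. Their silence can make the parent lose the object again.

In this paper, we ask whether this feedback changes the delay that a wide hierarchy tolerates. We study a root with a constant regenerative TTL $T$ and $n$ identical leaves with Poisson requests. The inter-miss times of the leaves satisfy an exponential tail condition (Assumption 1). The answer depends on the integer $j=\lfloor a/T\rfloor$, where $a$ is the shortest possible time between serving a leaf and its next miss. For example, $j=1$ if all caches use the same constant TTL and the links to the leaves have no delay.

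Our contributions are the following:

- We determine the mean lifetime of the object at the root, which governs the hit probability. The result is sharp up to constant factors, uniformly over all finite-mean delay distributions with median at least $a$ (Theorem 1).
- We derive exact limiting hit probability curves (Theorem 2). For $j=0$ the independence prediction holds. For $j\ge1$, Erlang-$k$ delays divide the exponent of the tolerance by $k+1$, and constant delays make the tolerance linear in $n$. Consequently, *increasing* the leaf TTL can reduce the hit probability from $1-e^{-\Omega(n)}$ to $O(1/n)$.
- For $j\ge1$ and constant delays, we prove that the hierarchy is already bistable at logarithmic delays (Theorem 3). We also extend the linear upper bound on the tolerance to non-identical sub-trees with uniformly bounded parameters (Proposition 1).

Sect. 2 reviews related work and Sect. 3 states the model. We analyze the hit probability in Sect. 4, the delay tolerance in Sect. 5, and bistability and general trees in Sect. 6. Sect. 7 evaluates the formulas and Sect. 8 concludes.

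## 2 Background and Related Work

### 2.1 Single Cache Analysis

A TTL cache keeps one timer per object, so it suffices to study one object. A *regenerative* timer restarts at every hit. A constant regenerative TTL is the standard proxy for LRU [3]. Dehghan et al. [4] analyze a single cache under fetch delays exactly. For Poisson requests, its hit probability depends on the delay only through the mean.

### 2.2 Analysis of TTL Cache Hierarchies

Without delays, Fofack et al. [5] approximate the input of a parent by a renewal process, while Berger et al. [6] obtain exact results from Markov arrival processes (MAPs). The work [2] extends both approaches to random delays, lumps symmetric sub-trees, and shows numerically that the renewal approximation can be inaccurate. Its exact model has since been applied to response times [7] and to TTL optimization [8]. An iterative approximation for networks with request aggregation is given in [9].

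### 2.3 Synchronization and Metastability

In the hierarchies of Cohen and Kaplan [10], children inherit the remaining TTL of their parent and are thus synchronized by design. Bursts of requests after an expiry are known as cache stampedes [11].

The closest precedent for our mechanism is the unintended synchronization of routing timers found by Floyd and Jacobson [12]. Switching between synchronous and asynchronous regimes also appears in the neural model of DeVille and Peskin [13]. Degradation that outlasts its trigger is called a metastable failure [14]. Recent models of such failures rely on retries and overload [15] or on contention for cache memory [16].

*How our contributions differ from [2, 6–9, 15, 16]:* The exact methods compute the hit probability of a given finite tree, whereas we derive its behavior as the tree widens. They also assume phase-type timers, which force $a=0$. The case $j\ge1$ therefore lies outside those models. In contrast to [15, 16], our system has no retries and no limit on service rate or storage.

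## 3 System Model and Problem Statement

The $n$ leaves receive independent Poisson request streams of rate $\lambda$. A leaf that neither holds nor is fetching the object forwards a request to the root at once. We refer to this as a *call*.

If the root holds the object, it serves the call and resets its timer to $T>0$. Otherwise the leaf *waits*, and the first waiting leaf starts a fetch from the origin. The fetch delays are IID copies of $\Delta$, with $0<\mathrm E[\Delta]<\infty$. At the end of a fetch, called a *release*, the root sets its timer to $T$ and serves all waiting leaves.

A served leaf receives the object after a link delay $D$, which may be zero. A transfer that has started is always completed. The leaf then stores the object under its own TTL. Link delays and leaf TTLs are drawn independently, with the same laws at all leaves.

A request is a *miss* if it has to wait for the origin, i.e., if its leaf is waiting or starts to wait. The hit probability $P_h$ is the long-run fraction of the other requests.

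Let $Y$ be the time from serving a leaf to its next call. These times are IID and independent of the fetch delays. Write $g$ for the density of $Y$, $\bar G$ for its tail and $\mu$ for its mean.

**Assumption 1.** *$Y$ is distributed as $B+\xi$, where $\xi$ is exponential with some rate $\theta>0$, the variable $B\ge0$ is independent of $\xi$, and $\kappa:=\mathrm E[e^{\theta B}]<\infty$.*

We denote the least point of the support of $Y$ by $a$. The assumption covers the usual leaves, as we verify in Sect. 9.1.

**Lemma 1.** *For bounded $D$, Assumption 1 holds if the leaf TTL is*

1. *non-regenerative and bounded, with $\theta=\lambda$;*
2. *exponential with rate $\lambda_T\ne\lambda$, with $\theta=\min(\lambda,\lambda_T)$; or*
3. *regenerative and equal to a constant $\tau\neq1/\lambda$, with $\theta$ the smaller root of $\theta e^{-\theta\tau}=\lambda e^{-\lambda\tau}$.*

*In each case, $a$ is the least link delay plus the least leaf TTL. In case 3 with $D=0$ we have $\kappa=1/(1-\theta\tau)$ and $\mu=e^{\lambda\tau}/\lambda$.*

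The *age* of a leaf that is not waiting is the time since it was last served. Given the history of calls and releases, a leaf of age $x$ makes its next call after a time with density $g_x(t)=g(x+t)/\bar G(x)$, independently of the other leaves. Assumption 1 gives $g(t)=\theta e^{-\theta t}\,\mathrm E[e^{\theta B};B\le t]$ and $e^{-\theta t}\le\bar G(t)\le\kappa e^{-\theta t}$. Hence

$$\kappa^{-1}\,\mathbb P(B\le x+t)\,\theta e^{-\theta t}\;\le\; g_x(t)\;\le\;\kappa\theta e^{-\theta t}. \tag{1}$$

As a benchmark, consider the *decoupled model*, in which the calls form $n$ independent stationary renewal processes. Define

$$\rho=\frac1\mu\int_T^\infty\bar G(t)\,dt,\qquad I=-\ln\rho,\qquad r_n=\frac n\mu\,\bar G(T)\,\rho^{\,n-1}=\Theta(ne^{-nI}). \tag{2}$$

Here $\rho$ is the probability that one leaf is silent in a given interval of length $T$, and $r_n$ is the rate of gaps longer than $T$ between calls. Each fetch starts at the end of such a gap. The decoupled root thus spends at most a fraction $r_n\mathrm E[\Delta]$ of the time fetching. The same bound holds if the calls are replaced by one renewal process with the same gap distribution. This suggests that the delay is harmless until its mean reaches order $1/r_n$.

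Our problem is to find the true *delay tolerance*, i.e., the mean delay at which $P_h$ tends to $1/2$. For $\Delta=0$ the miss probability is $r_n/(n\lambda)\to0$. The delay impairment $\eta=1-P_h/P_h|_{\Delta=0}$ of [2] therefore equals $1-P_h+o(1)$.

**Definition 1.** *A straggler is a leaf that is not waiting at a release. The synchronization index is $j=\lfloor a/T\rfloor$.*

Assumption 1 is in force everywhere except in Sect. 6.2. We fix $\lambda$, $T$ and the law of $Y$, and let $n\to\infty$. Constants $c,C>0$ and error terms may depend on these and on other fixed parameters. In Sect. 4 they do not depend on the ages or on the law of $\Delta$.

## 4 Hit Probability of Wide Hierarchies

### 4.1 Reduction to the Lifetime at the Root

A *cycle* runs from one release to the next. Let $U\ge T$ be the time from a release until the root's timer expires.

**Lemma 2.** *The age vectors at releases form a Markov chain with a unique stationary law $\pi$. The mean $L=\mathrm E_\pi[U]$ is finite, and*

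$$1-P_h=\frac{\mathrm E[\Delta]+u}{\mathrm E[\Delta]+L+v}\quad\text{for some } u\in[-\kappa/\theta,\,1/\lambda],\ v\in[0,\,\kappa/\theta]. \tag{3}$$

*In particular, $\big|P_h-L/(L+\mathrm E[\Delta])\big|\le C/(L+\mathrm E[\Delta])$.*

*Proof.* Choose $\delta_0>0$ with $\mathbb P(\Delta>\delta_0)>0$. Suppose that all leaves make their first call of the cycle in $(a+T,a+T+\delta_0)$ and that $\Delta>\delta_0$. Then all ages are zero at the next release. For fixed $n$, (1) bounds the probability of this event from below uniformly in the initial ages.

Further, $\bar G(x+T)/\bar G(x)\ge e^{-\theta T}/\kappa$. So each interval of length $T$ is call-free with conditional probability at least $(e^{-\theta T}/\kappa)^n$, and $\mathrm E[U]$ is bounded uniformly in the ages. The system thus regenerates after a time of finite mean. By the renewal-reward theorem, $1-P_h$ is the stationary mean number of misses per cycle divided by $n\lambda$ times the mean cycle length.

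A cycle consists of $U$, the time until the next call, and $\Delta$. By (1), the middle part has mean $v\le\kappa/\theta$. Let $\Gamma_i$ be the time from the start of the fetch to the call of leaf $i$, which is zero for the leaf that starts it. The mean number of misses at leaf $i$ is

$$\mathbb P(\Gamma_i\le\Delta)+\lambda\mathrm E[(\Delta-\Gamma_i)^+].$$

Since $\mathrm E[\Gamma_i]\le\kappa/\theta$, this gives (3). ∎

### 4.2 Lifetime of the Object at the Root

Place a release at time $0$. Until the root expires, the leaves are independent renewal processes. To analyze $U$ we may continue these processes forever, as if every call were served at once. Put $w=n^2$.

The first lemma says that a root which survives beyond time $a$ is very likely to survive much longer. The second converts this into a mean lifetime. The proofs are in Sects. 9.2 and 9.3.

**Lemma 3.** *Fix $\varepsilon\in(0,T]$ and a set $M$ of at least $n/2$ leaves. Let $Z_\varepsilon(M)$ be the event that some interval of length $\varepsilon$ in $[a,2wT]$ contains no call from $M$. For all initial ages, $\mathbb P(Z_\varepsilon(M))\le Ce^{-cn}$. Outside this event, $U\ge a+\varepsilon$ implies $U>2wT$.*

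**Lemma 4.** *Uniformly in the initial ages,*

$$(1-o(1))\frac{\mathbb P(U>2wT)}{r_n}\le \mathrm E[U]\le C+(1+o(1))\frac{\mathbb P(U>wT)}{r_n}.$$

### 4.3 Escape from Synchronization

The leaves served at a release are silent until time $a$, so only stragglers can keep the root alive until then. It takes $j$ of them to do so. Define

$$\Omega_j=\{t\in\mathbb R^j:\ 0<t_l-t_{l-1}<T\text{ for }1\le l\le j,\ \ t_j+T>a\},\qquad t_0=0,$$

$$K=(\kappa\theta e^{-\theta a})^j\int_{\Omega_j} e^{-\theta(t_1+\dots+t_j)}\,dt. \tag{4}$$

For $j\ge1$ we have $0<K<\infty$, because $(j+1)T>a$.

**Lemma 5.** *At the start of a fetch, condition on the ages $x_i$ of the $n-1$ other leaves and on $\Delta=\delta$. Put $z=ne^{-\theta\delta}$. For the lifetime $U$ that follows this fetch, let $\varphi_m=\mathbb P(U>mwT)$, $m=1,2$. If $j=0$, then $\varphi_2=1-o(1)$. If $j\ge1$, then:*

*(a) $U>a$ requires at least $j$ stragglers, which has probability at most $(\kappa z)^j$.*

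*(b) If $x_i+\delta\ge a$ for all $i$, then $\varphi_2\ge(1-o(1))(1-e^{-cz})^j$.*

*(c) If all $x_i$ equal $x$, and $x\to a$ and $z\to0$ as $n\to\infty$, then $\varphi_1\sim\varphi_2\sim Kz^j$.*

*Proof.* If $j=0$, then $U\ge T>a$, and Lem. 3 applies with $\varepsilon=T-a$. Now let $j\ge1$.

(a) Since $Y>a$ almost surely, only stragglers call in $(0,a]$, each at most once. With fewer than $j$ stragglers, one of the intervals $((l-1)T,lT]$, $l\le j$, is call-free. Then $U\le jT\le a$. By (1), the leaves are stragglers independently, each with probability at most $\kappa e^{-\theta\delta}$. A union bound over sets of $j$ leaves gives the claim.

(b) Choose $h,\varepsilon>0$ with $h+\varepsilon<T$ and $jh+T>a+\varepsilon$. Form $j$ disjoint groups of $\lfloor n/(2j)\rfloor$ leaves, excluding the one that started the fetch. Let $M$ consist of all remaining leaves.

By (1), a leaf in group $l$ makes its next call in the interval $(lh,lh+\varepsilon)$ after the release with probability at least $ce^{-\theta\delta}$. Some leaf of the group thus does so with probability at least $1-e^{-c'z}$. If this happens in every group, then $U\ge jh+T>a+\varepsilon$. The groups and $M$ are independent, so Lem. 3 gives the bound.

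(c) More than $j$ stragglers occur with probability $O(z^{j+1})$. As $\delta\to\infty$ and $\bar G(x)\to1$, we have $g_x(\delta+t)\sim\kappa\theta e^{-\theta(a+\delta+t)}$ uniformly in $t\ge0$. The event that there are exactly $j$ stragglers, with first calls at times $t_1<\dots<t_j$ after the release, therefore has density

$$\frac{(n-1)!}{(n-1-j)!}\,\big(1-O(z/n)\big)^{n-1-j}\prod_{l=1}^j g_x(\delta+t_l)\;\sim\;(\kappa\theta e^{-\theta a}z)^j\,e^{-\theta(t_1+\dots+t_j)}.$$

As in (a), there are no other calls before time $a\ge jT$. Up to a null set, $t\notin\Omega_j$ thus implies $U\le a$. For fixed $t\in\Omega_j$ we have $U\ge t_j+T>a$. Lem. 3, applied to the $n-j$ released leaves, then gives $U>2wT$ with conditional probability tending to one. Dominated convergence on $\Omega_j$ completes the proof. ∎

### 4.4 General Delay Distributions

Together with (3), the following theorem describes the hit probability.

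**Theorem 1.** *If $j=0$, then $L=(1+o(1))/r_n$ uniformly over all delay distributions. If $j\ge1$, then uniformly over all delay distributions with $\mathbb P(\Delta\ge a)\ge1/2$,*

$$L=\Theta\!\left(1+\frac{\mathrm E\big[\min(1,ne^{-\theta\Delta})^j\big]}{r_n}\right). \tag{5}$$

*Proof.* Let $p_m=\mathbb P_\pi(U>mwT)$. By stationarity $p_m=\mathrm E[\varphi_m]$, where $\Delta$ is independent of the ages at the start of the fetch. Lem. 4 gives

$$\max\{T,\,(1-o(1))\,p_2/r_n\}\le L\le C+(1+o(1))\,p_1/r_n. \tag{6}$$

For $j=0$ the claim follows from Lem. 5.

For $j\ge1$ put $\psi=\min(1,ne^{-\theta\Delta})^j$. Lem. 5(a) gives $p_1\le C\,\mathrm E[\psi]$. It remains to show $p_2\ge c\,\mathrm E[\psi]$. Since $\mathbb P(\Delta\ge a)\ge1/2$, one of two cases holds.

*Case 1:* $\mathbb P(\Delta\ge a,\ \kappa ne^{-\theta\Delta}>1/2)\ge1/4$. Then Lem. 5(b) gives $p_2\ge c\ge c\,\mathrm E[\psi]$.

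*Case 2:* $\mathbb P(\kappa ne^{-\theta\Delta}\le1/2)\ge1/4$. Then a release has no straggler with probability at least $1/8$. After such a release the root expires at time $T\le a$. The next fetch starts at the first call, when all other leaves have age greater than $a$. Lem. 5(b) now applies to every value of the next delay, and $p_2\ge c\,\mathrm E[\psi]$. ∎

For $j\ge1$, the hit probability thus depends on the *lower tail* of the delay as well as on its mean. Short fetches leave stragglers behind and so break the synchronization.

## 5 Delay Tolerance

We next compute the limiting hit probability exactly.

**Theorem 2.** *Fix $s>0$ and an integer $k\ge1$.*

*(a) If $j=0$ and $\Delta$ has any distribution with mean $s/r_n$, then $P_h\to1/(1+s)$.*

*(b) If $j\ge1$ and $\Delta$ is Erlang-$k$ with mean $s\,d_n$, then*

$$P_h\to\frac1{1+s^{k+1}},\qquad\text{where } d_n=\left(\frac{(k\ln n)^k}{k!\,\theta^k\,r_n}\right)^{1/(k+1)}=e^{nI/(k+1)+o(n)}.$$

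*(c) If $j\ge1$ and $\Delta$ equals a constant $\delta$, then*

$$\sup_{\delta\ge a}\left|P_h-\frac1{1+e^{j\theta(\delta-\delta_n)}}\right|\to0,$$

*where $\delta_n$ solves $\delta_ne^{j\theta\delta_n}=Kn^j/r_n$. In particular,*

$$\delta_n=\frac{nI+(j-2)\ln n}{j\theta}+O(1).$$

*Proof.* Part (a) follows from Theorem 1 and Lem. 2.

(b) Let $d=sd_n$, fix $\varepsilon\in(0,1)$ and put $y_\pm=(1\pm\varepsilon)\theta^{-1}\ln n$. The density of $\Delta$ is at most $(k/d)^ky^{k-1}/(k-1)!$, and it is asymptotic to this bound uniformly on $(0,y_+]$. Lem. 5(b) and (a) give

$$p_2\ge(1-o(1))\,\mathbb P(a\le\Delta\le y_-)\sim\frac{(ky_-/d)^k}{k!},$$

$$p_1\le\frac{(ky_+/d)^k}{k!}+\frac{C}{d^k}\int_{y_+}^\infty(ne^{-\theta y})^jy^{k-1}\,dy.$$

The integral tends to zero. Since $\varepsilon$ is arbitrary, $p_1\sim p_2\sim(k\ln n/(\theta d))^k/k!$. By (6), $L\sim d_n/s^k$, and Lem. 2 gives the limit.

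(c) The expansion of $\delta_n$ follows from (2). It suffices to consider sequences along which $y=\delta-\delta_n$ converges in $[-\infty,\infty]$.

Suppose first that the limit is finite, so that $z=ne^{-\theta\delta}\to0$. A release has a straggler with probability at most $\kappa z$. By Lem. 5(a), the fetches that follow such releases contribute $O(z^{j+1})$ to $p_m$.

After any other release, the next fetch starts at the minimum $x$ of $n$ copies of $Y$, and all other leaves then have age $x$. Since $x\to a$ in probability, Lem. 5(c) and the uniform bound in Lem. 5(a) give $p_1\sim p_2\sim Kz^j$. Hence $L\sim Kz^j/r_n=\delta_ne^{-j\theta y}$, and Lem. 2 gives the claim.

If $y\to+\infty$, then (5) gives $L=O(1+\delta_ne^{-j\theta y})=o(\delta)$, so $P_h\to0$. If $y\to-\infty$, it gives $L\ge c\min(1/r_n,\delta_ne^{-j\theta y})$. Then $L/\delta\to\infty$ and $P_h\to1$. ∎

The next statement follows directly from (3) and Theorem 1.

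**Corollary 1.** *Let $\Delta=\beta n$ with $\beta>0$ fixed. If $j\theta\beta<I$, then $1-P_h=e^{-(I-j\theta\beta)n+O(\ln n)}$. If $j\theta\beta>I$, then $P_h=O(1/n)$.*

It was observed in [2] that longer TTLs compensate for delays only with diminishing returns. Corollary 1 shows that they can also be very harmful. Take $D=0$ and two constant regenerative leaf TTLs $\tau<T\le\tau'$, both different from $1/\lambda$. For large enough $\beta$, raising the leaf TTL from $\tau$ to $\tau'$ lowers $P_h$ from $1-e^{-\Omega(n)}$ to $O(1/n)$.

Theorem 2 also quantifies the benefit of randomizing the leaf TTLs. Under a constant fetch delay, a bounded random non-regenerative TTL leaves the tolerance linear as long as $a\ge T$. The tolerance becomes exponential exactly when $a<T$.

## 6 Bistability and General Trees

### 6.1 Dependence on the Initial State

Even when the stationary hit probability is close to one, the hit ratio over long horizons can depend on how the hierarchy was started.

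**Theorem 3.** *Let $j\ge1$ and let $\Delta=\delta>0$ be constant.*

*(a) Suppose that the root starts with a fresh timer and the leaves start with independent stationary ages. Then a miss occurs in $[0,t]$ with probability at most $\rho^n+r_nt$.*

*(b) Suppose that the root starts empty, and each leaf is empty or has an arbitrary age. Then for $t\ge\delta$,*

$$\frac{\mathrm E[\text{hits in }[0,t]]}{n\lambda t}\le\frac{2(a+\kappa/\theta)}{\delta}+\frac t\delta\,\big(\kappa ne^{-\theta\delta}\big)^j .$$

*Proof.* (a) A miss requires the root to expire. Then either $(0,T]$ is call-free or a call in $(0,t]$ starts a gap longer than $T$. These events have probability $\rho^n$ and at most $r_nt$, respectively.

(b) A call requires a request, so $\bar G(t)\ge e^{-\lambda t}$ and hence $\theta\le\lambda$. The tail bound $\kappa e^{-\theta t}$ on the time to the next call therefore also holds for leaves that start empty.

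Hits occur only at leaves that are not waiting. Their mean number is thus at most $\lambda$ times the mean total time that leaves spend not waiting.

There are at most $t/\delta$ releases in $[0,t]$. By Lem. 5(a), the probability that one of them has at least $j$ stragglers is at most the second term of the bound. In a cycle that starts with fewer stragglers, the root expires within time $a$. Each leaf then starts to wait, or the cycle ends, within a further mean time $\kappa/\theta$. The same bound holds before the first release. There are at most $1+t/\delta\le2t/\delta$ such periods, which gives the first term. ∎

For example, let $\delta=(1+\gamma)\theta^{-1}\ln n$ with $\gamma>0$. Theorem 1 gives $P_h=1-e^{-\Omega(n)}$. Yet after a cold start, or after one purge of the root, the hit ratio tends to zero over every horizon with $\delta\le t=o(n^{j\gamma}\ln n)$.

The threshold $\theta^{-1}\ln n$ is sharp. For $-1<\gamma<0$, Lem. 5(b) shows that the first fetch after a purge breaks the synchronization with probability tending to one.

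For $\delta=\beta n$ with any $\beta>0$, both regimes last exponentially long. Over a horizon $e^{cn}$ with $0<c<\min(I,j\theta\beta)$, the hit ratio tends to one from the start in (a) and to zero from the start in (b).

### 6.2 Non-Identical Sub-Trees

The linear upper bound on the tolerance needs neither symmetry nor two levels. Replace each leaf by a finite caching tree, whose leaves receive independent Poisson requests. Each inner cache forwards calls and serves waiting children in the same way as the root.

**Proposition 1.** *Let $\Delta=\delta$ be constant, and suppose that*

- *the total request rate of each sub-tree lies in $[\lambda_-,\lambda_+]$, with $\lambda_->0$;*
- *for each cache below the root, its TTL plus the link delays on its path from the root is always at most $R$;*
- *for each child of the root, its least link delay plus its least TTL is at least $T$.*

*Put $\alpha=e^{-\lambda_+R}(1-e^{-\lambda_-})$. Then the upper limit, over long horizons, of the ratio of expected hits to expected requests is at most*

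$$\frac1\delta\left(T+\frac{R+1}{\alpha}+nTe^{n\lambda_+T}(1-\alpha)^{\lfloor\delta/(R+1)\rfloor}\right).$$

*In particular, it is $O(1/\delta)$ for $\delta\ge\beta n$, where $\beta$ depends only on $\lambda_-,\lambda_+,R$ and $T$.*

The proof is in Sect. 9.4.

## 7 Evaluations

The numbers in this section are evaluations of our formulas, not simulation results. We set $\lambda=1$ and $D=0$, and give every cache the constant regenerative TTL $2$. Then $j=1$, $\rho=1-2e^{-2}$, $I\approx0.316$, $\theta\approx0.203$, $\kappa\approx1.685$ and $K\approx0.375$. Table 1 lists the tolerances of Theorem 2 next to the decoupled prediction.

| $n$ | Decoupled, $1/r_n$ | Exponential delay | Erlang-2 delay | Constant delay |
|---|---|---|---|---|
| 50 | $7.7\cdot10^{5}$ | $3.8\cdot10^{3}$ | $8.3\cdot10^{2}$ | 61 |
| 100 | $2.7\cdot10^{12}$ | $7.9\cdot10^{6}$ | $1.4\cdot10^{5}$ | 135 |
| 200 | $7.0\cdot10^{25}$ | $4.3\cdot10^{13}$ | $4.6\cdot10^{9}$ | 286 |

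*Table 1: Asymptotic delay tolerance, in units of the mean inter-request time at one leaf.*

The gap can also be certified at finite $n$. While the root is alive, the calls in the second half of a window of length $4$ depend only on the requests in that window. There are no such calls with probability $\rho^n$. Hence $\mathrm E[U]\le4\rho^{-n}$ from any state. Without stragglers $U=2$, so

$$L\le2+4\kappa ne^{-\theta\delta}\rho^{-n}.$$

For $n=100$ and $\delta=200$ this gives $L<2.1$, and (3) yields $P_h<0.1$. For the same parameters, the decoupled root is fetching for less than a fraction $10^{-10}$ of the time.

## 8 Conclusions

For two-level TTL hierarchies that satisfy Assumption 1, we showed that the delay tolerance depends on whether a served leaf can call again within the constant TTL of the root. If it can, the decoupled prediction is asymptotically exact. If it cannot, Erlang delays reduce the exponent of the tolerance, and constant delays make the tolerance linear and the hierarchy bistable. Choosing $T>a$ removes the effect for large $n$. For deeper trees we proved only an upper bound. Sharp constants for such trees, and the case of random root TTLs, remain open.

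## 9 Appendix

### 9.1 Proof of Lem. 1

A bounded independent link delay can be absorbed into $B$, so let $D=0$. In cases 1 and 2, $Y$ is distributed as the TTL plus an independent exponential time of rate $\lambda$, and the claim follows.

In case 3, the first call occurs at $t>\tau$ exactly when there is no call up to $t-\tau$, no request in $(t-\tau,t)$, and a request at $t$. Thus $g(t)=\lambda e^{-\lambda\tau}\bar G(t-\tau)$ for $t>\tau$, and integration gives $\mu$.

Put $f(t)=e^{\theta t}\bar G(t)$ for $t\ge0$ and $f(t)=0$ for $t<0$. The equation for $\theta$ gives $g(t)=\theta e^{-\theta t}f(t-\tau)$. Hence $f'(t)=\theta f(t)-\theta f(t-\tau)$ for almost all $t>0$, i.e.,

$$f(t)=1+\theta\int_{t-\tau}^tf(y)\,dy,\qquad t\ge0.$$

Since $\theta\tau<1$, iteration yields $f(t)=\sum_{m\ge0}(\theta\tau)^m\,\mathbb P(V_1+\dots+V_m\le t)$, where the $V_i$ are IID uniform on $[0,\tau]$. So $f$ increases to $1/(1-\theta\tau)$. The law $\mathbb P(B\in db)=e^{-\theta b}\,df(b-\tau)$ has the required properties. ∎

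### 9.2 Proof of Lem. 3

We use two facts about one leaf whose calls are served at once.

**(F1)** *From any initial age, the law of the age at time $t$ is within total variation distance $Ce^{-ct}$ of the stationary law, which has density $\bar G/\mu$.*

By (1), the first call has density at least $c$ on $[a+1,a+2]$. No further call follows by time $a+2$ with probability at least $\bar G(1)$. The law of the age at time $a+2$ therefore dominates $c'$ times the uniform law on $[0,1]$. By Doeblin's coupling, each step of length $a+2$ contracts total variation distance by the factor $1-c'$.

**(F2)** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that a leaf of initial age $x$ calls in $(y,y+\varepsilon]$ with probability at least $c_\varepsilon$, whenever $y\ge0$ and $x+y\ge a$.*

For $y$ above a constant this follows from (F1). For smaller $y$, apply (1) on $(y+\varepsilon/2,y+\varepsilon]$.

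Each interval of length $\varepsilon$ in $[a,2wT]$ contains one of the $O(n^2)$ intervals $(a+i\varepsilon/2,\,a+(i+1)\varepsilon/2]$. By (F2) and independence,

$$\mathbb P(Z_\varepsilon(M))\le Cn^2(1-c_{\varepsilon/2})^{n/2}.$$

Finally, if $a+\varepsilon\le U\le2wT$, then $(U-\varepsilon,U]$ is a call-free interval in $[a,2wT]$. ∎

### 9.3 Proof of Lem. 4

We follow the standard approach to waiting times for rare events that do not cluster (see [17]). Let *cell* $k$ be the interval $((k-1)T,kT]$, and put $N=\lceil U/T\rceil$. Let $A_k$ be the event that a call in cell $k-1$ is followed by a call-free period of length $T$. This event depends only on cells $k-1$ and $k$. On $\{N>k\}$ with $k\ge1$, the index $N$ is the first $l>k$ for which $A_l$ occurs.

Write $\mathbb P^*$ for the law with independent stationary leaves. At most one gap longer than $T$ starts in a cell, so $\mathbb P^*(A_k)=q:=r_nT$.

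Condition on the history up to time $kT$. By (F1), every event determined by the calls after time $(k+w-2)T$ has conditional probability within $\zeta=Cne^{-cn^2}=o(q)$ of its $\mathbb P^*$-probability.

*Lower bound.* We have $\mathbb P(N=k+w)\le(q+\zeta)\,\mathbb P(N>k)$. Summing over $k>w$ gives $\mathbb P(N>2w)\le(q+\zeta)\,\mathrm E[U]/T$, as required.

*Gaps do not cluster.* We claim that, uniformly in $k<l$,

$$\mathbb P^*(A_k\cap A_l)\le Ce^{-cn}q. \tag{7}$$

On $A_k\cap A_l$ there are two disjoint call-free intervals of length $T$ that start in prescribed cells. Fix $\gamma\in(0,T/2]$. These intervals contain intervals $J$ and $J'$ of length $T-\gamma$ with left ends in $\gamma\mathbb Z$, where $J$ precedes $J'$. The number of possible pairs $(J,J')$ is bounded in terms of $T/\gamma$.

One stationary leaf is silent in $J$ with probability at most $\rho+\gamma/\mu$. With a fixed positive probability its age at the end of $J$ exceeds $a+T$. In that case it is silent in $J$, and by (F2) it calls in $J'$ with probability at least $c_{T/2}$.

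The leaf is therefore silent in both intervals with probability at most $\rho+\gamma/\mu-c_0$, where $c_0>0$ does not depend on $\gamma$, $k$ or $l$. For small $\gamma$ this is less than $\rho$. Taking the $n$-th power proves (7).

*Upper bound.* Let

$$A'_k=A_{k+2w}\setminus\bigcup_{l=k+w}^{k+2w-1}A_l .$$

By (7), $\mathbb P^*(A'_k)\ge(1-o(1))q$. On $\{N>k\}\cap A'_k$, either $N=k+2w$, or $k<N<k+w$ and $A_{k+2w}$ occurs. Conditioning at times $kT$ and $(k+w)T$ gives

$$(1-o(1))\,q\,\mathbb P(N>k)\le\mathbb P(N=k+2w)+(q+\zeta)\,\mathbb P(k<N<k+w).$$

Summing over $k\ge w$, we obtain

$$(1-o(1))\,q\sum_{k\ge w}\mathbb P(N>k)\le\big(1+w(q+\zeta)\big)\,\mathbb P(N>w).$$

Lem. 3 with $\varepsilon=T$ gives $\mathbb P(N>k)\le\mathbb P(N>w)+Ce^{-cn}$ whenever $kT\ge a+T$. Hence $\sum_{k<w}\mathbb P(N>k)\le C+w\,\mathbb P(N>w)$. Since $\mathrm E[U]\le T\sum_{k\ge0}\mathbb P(N>k)$ and $wq\to0$, the upper bound follows. ∎

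### 9.4 Proof of Proposition 1

Call a sub-tree *blocked* if it contains no copy of the object, stored or in transit, and its top cache is waiting at the root. A blocked sub-tree remains blocked until the next release, and all its requests are misses.

Call a window of length $R+1$ *good* for a sub-tree if the sub-tree receives no request in the first $R$ time units and at least one in the last. Disjoint windows are good independently, each with probability at least $\alpha$.

Suppose that the root has no copy throughout a good window. All copies in the sub-tree then vanish during the first $R$ time units. The next request either reaches the root or joins a chain of caches that is already waiting for it. The sub-tree is thus blocked at the end of the window.

It follows that each sub-tree is unblocked for a mean time of at most $\mathrm E[U]+(R+1)/\alpha$ per cycle. It also follows that some sub-tree is unblocked just before a given release with probability at most $n(1-\alpha)^{\lfloor\delta/(R+1)\rfloor}$.

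If all sub-trees are blocked at that moment, the third hypothesis gives $U=T$. Otherwise, the root expires no later than the end of the first cell of length $T$ without any request. This takes a mean time of at most $Te^{n\lambda_+T}$.

The mean number of hits in a sub-tree is at most its request rate times its mean unblocked time. At most $t/\delta+1$ cycles meet $[0,t]$, which proves the bound. ∎
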